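\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Linear Convergence of Hybrid Voltage Control\\ Under Random Bus Activation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The hybrid voltage control (HVC) scheme of Liu, Shi, and Zhu combines local voltage feedback with partial primal-dual updates among neighboring buses. Their convergence theorem requires all buses to communicate at every iteration, and the asynchronous version was left open. Under the same linearized power flow model, we prove that the unmodified asynchronous scheme converges linearly, in mean square and almost surely, under an explicit step-size rule. The active sets are i.i.d.\ in time, with arbitrary positive activation probabilities and arbitrary correlation across buses. The rule depends on their law only through an index $\chi$, the largest mean number of times that a bus reuses a neighbor's outdated value. On radial feeders it suffices to divide the synchronous dual step-size by $1+\chi$. In particular, halving it covers every common activation probability, however small. Examples show that the factor $1+\chi$ cannot be replaced by $1+\chi/8$. For network-wide outages of unknown rate and an unsaturated optimizer, we determine the stable step-size region of every network exactly, up to its boundary. This region strictly contains the original synchronous one.
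\end{abstract}

\section{Introduction}\label{sec:intro}
Inverter-interfaced energy resources can adjust their reactive power (VAR) outputs quickly enough to counter voltage fluctuations on a distribution feeder. Using them optimally calls for communication among buses, which is often slow or unreliable. The hybrid voltage control (HVC) design of Liu, Shi, and Zhu \cite{LSZ} addresses this with a partial primal-dual (PPD) algorithm. In its asynchronous form (A-HVC), an inactive bus holds its voltage estimate and multiplier, but keeps adjusting its VAR output from local measurements. The main theorem of \cite{LSZ} gives convergence, without a rate, when all buses are always active. The convergence of A-HVC and its online performance are posed there as future work.

Asynchrony is known not to affect the step-size of purely local voltage control \cite{LSZlocal}, and linear rates are known for synchronous primal-dual gradient updates without projections; see, e.g., \cite{AS}. The closest asynchronous results on distributed designs assume bounded delays. Wang et al.\ \cite{Wang} alter the PPD updates by adding extrapolation, relaxation, and two-hop information, and prove almost sure convergence when one uniformly chosen bus acts at a time. Magn\'usson, Qu, and Li \cite{MQL} and Bianchi, Ananduta, and Grammatico \cite{BAG} analyze dual ascent with exact primal minimization. In these three results, the admissible step-size or relaxation factor decays inversely with the delay bound, and no rate is given. Bounded delays are also assumed by the randomized primal-dual methods of \cite{LP}. Other randomized dual methods avoid outdated values by letting each activation trigger a recomputation at the neighbors \cite{NN}. Unbounded random delays have been treated for fixed-point and coordinate descent iterations, with step-sizes that shrink as the delays grow \cite{HY,SHY}. None of these results covers A-HVC. Its held values have unbounded age, that age is generated by the activations themselves, and its projected VAR update keeps running while the multipliers are frozen.

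This paper analyzes A-HVC as tabulated in \cite{LSZ}, under the linearized power flow model and with active sets that are i.i.d.\ in time. We do not treat the additional transmission delays allowed in \cite{Wang,MQL,BAG}. The analysis shows that the dual step-size need not depend on how old a held value is. It suffices to account for how often that value is reused, which we measure by an index $\chi$.

Our contributions are three-fold. First, Theorem~\ref{th:main} proves linear convergence for every activation law with positive marginals, under an explicit step-size rule and with an explicit rate. On radial feeders, asynchrony costs at most a factor $1+\chi$ in the dual step-size. For the Bernoulli model tested in \cite{LSZ}, with activation probability $p$, this factor is at most $2-p$, even though the mean age of a held value is of order $1/p$. A tracking bound follows. Second, Theorem~\ref{th:exact} finds, up to its boundary, the exact set of step-sizes that tolerate network-wide outages of every rate, the necessity being for an unsaturated optimizer. Its synchronous special case enlarges both step-size bounds of \cite{LSZ}. Third, Theorem~\ref{th:lower} shows that a loss linear in $\chi$ is unavoidable on radial feeders, and that the rule of \cite{LSZ} does not carry over to A-HVC unchanged.

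Section~\ref{sec:model} recalls the model and the known step-size rule. Section~\ref{sec:method} contains the convergence analysis, the tracking bound, and the exact region. Section~\ref{sec:test} works out the feeders that give the lower bounds, and Section~\ref{sec:con} concludes.

\section{System Modeling and Problem Statement}\label{sec:model}
Consider a connected network with reference bus $0$ and controllable buses $\cN:=\{1,\dots,N\}$. As in \cite{LSZ}, the voltage magnitudes $v$, VAR outputs $q$, and operating condition $w$ obey the linearized model $Bv=q+w$. Here $B$ is the weighted graph Laplacian with the row and column of bus $0$ removed. It is symmetric positive definite, and $B\one\ge0$. Let $\eta$ and $L$ be its smallest and largest eigenvalues, let $X:=B^{-1}$, and let $\cN_j:=\{i:B_{ji}\neq0\}$. Norms without a subscript are Euclidean or spectral, and $\|v\|_B^2:=v^\top Bv$.

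Write $B=D-A$, where $D$ is the diagonal part and $A\ge0$ entrywise. The entrywise absolute value of $B$ is $|B|=D+A$, and we set $\bar L:=\|D+A\|$. A radial network is bipartite, so $JAJ=-A$ for some diagonal sign matrix $J$. Then $|B|=JBJ$, and $2A=JBJ-B$ is a difference of two matrices with spectra in $[0,L]$. Hence
\begin{equation}\label{eq:radial}
\bar L=L\quad\text{and}\quad\|A\|\le L/2\qquad\text{on radial networks.}
\end{equation}

Given a target profile $\mu$, a weight $\gamma>0$, and VAR limits $\cQ:=[\underline q,\overline q]$, the HVC problem is
\begin{equation}\label{eq:prob}
\min_{v,\ q\in\cQ}\ \tfrac12\|v-\mu\|^2+\tfrac\gamma2\|X(q+w)-\mu\|_B^2
\quad\text{subject to}\quad Bv=q+w .
\end{equation}
Eliminating $v$ leaves a strongly convex problem. Thus there is a unique saddle point $s^\star=(v^\star,q^\star,\lambda^\star)$. With $\cP$ the projection onto $\cQ$ and any $\alpha>0$, it is characterized by
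\begin{equation}\label{eq:kkt}
v^\star=\mu-B\lambda^\star,\qquad
q^\star=\cP\{q^\star-\alpha[\gamma(v^\star-\mu)-\lambda^\star]\},\qquad
Bv^\star=q^\star+w .
\end{equation}
By \cite[Theorem~1]{LSZ}, the synchronous PPD iterates satisfy $q^k\to q^\star$ if the primal and dual step-sizes obey
\begin{equation}\label{eq:old}
0<\alpha<\bar\alpha:=\frac{2}{\gamma(L^{-1}+\eta^{-1})},\qquad
0<\beta<\frac{2}{L^2+(L+\eta)/\gamma}.
\end{equation}
Our goal is a counterpart of \eqref{eq:old} for random activation, together with a rate.

\section{Asynchronous Hybrid Voltage Control}\label{sec:method}
Let $S_k\subseteq\cN$ be the set of buses that are active at iteration $k$. Under the linearized model, A-HVC \cite[Algorithm~1]{LSZ} updates $s^k=(v^k,q^k,\lambda^k)$ in three steps, with $\alpha,\beta>0$.
\begin{enumerate}[label=\bfseries(S\arabic*)]
\item Each active bus sets $v_j^{k+1}=\mu_j-(B\lambda^k)_j$. The others keep $v_j^{k+1}=v_j^k$.
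\item All buses use their measured voltages $X(q^k+w)$ to set
\[
q^{k+1}=\cP\{q^k-\alpha[\gamma(X(q^k+w)-\mu)-\lambda^k]\}.
\]
\item Each active bus sets $\lambda_j^{k+1}=\lambda_j^k+\beta[(Bv^{k+1})_j-q_j^{k+1}-w_j]$. The others keep $\lambda_j^{k+1}=\lambda_j^k$.
\end{enumerate}
An active bus thus reads the values that its neighbors produced at their latest activations. The choice $S_k\equiv\cN$ gives the synchronous algorithm.

\emph{Throughout, the sets $S_k$ are i.i.d., and $p_j:=\Pr(j\in S_k)>0$ for all $j$.} Independence across buses is not assumed. Let $p_{\min}:=\min_jp_j$, and define the \emph{reuse index} $\chi$ by
\begin{equation}\label{eq:chi}
\chi_{ji}:=\frac{\Pr(j\in S_k,\ i\notin S_k)}{p_i},\qquad
\chi:=\max_{j}\max_{i\in\cN_j}\chi_{ji}.
\end{equation}
The number $\chi_{ji}$ is the mean number of updates that bus $j$ makes strictly between two consecutive activations of bus $i$. Note that $\chi_{jj}=0$ and $\chi_{ji}\le p_j/p_i$. Three cases are of particular interest.
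\begin{itemize}
\item \emph{Network-wide outages:} $S_k=\cN$ with probability $p$, and $S_k=\emptyset$ otherwise. Then $\chi=0$.
\item Independent activations with a common probability $p$ give $\chi\le1-p$.
\item Equal probabilities with arbitrary correlation give $\chi\le1$.
\end{itemize}

We call A-HVC \emph{stable with factor} $\rho\in(0,1)$ if there is a constant $C$ such that
\begin{equation}\label{eq:stable}
\E\|s^k-s^\star\|^2\le C\rho^k\|s^0-s^\star\|^2
\end{equation}
for all $k$ and all initial points with $q^0\in\cQ$. We call it \emph{stable} if this holds for some $\rho\in(0,1)$. Stability implies almost sure linear convergence, because $\sum_k\bar\rho^{\,-k}\|s^k-s^\star\|^2$ has finite mean for each $\bar\rho\in(\rho,1)$.

\subsection{Convergence Analysis}
We work with the errors
\[
x:=q-q^\star,\qquad y:=\lambda-\lambda^\star,\qquad u:=v^\star-v,\qquad z:=By .
\]
We drop the index $k$, mark the next iterate by $+$, and write $\Delta$ for the change over one iteration. Let $I_S$ be the diagonal indicator matrix of $S$. Subtracting \eqref{eq:kkt} from (S1) and (S3) gives
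\begin{equation}\label{eq:err}
u^+=u+I_S(z-u),\qquad y^+=y-\beta I_St,\qquad t:=Bu^++x^+ .
\end{equation}
Thus $u_i$ is a sampled and held copy of $z_i$.

A common approach to asynchrony bounds the gap between held and current values by past increments, and adds those increments to a Lyapunov function \cite{HY,SHY}. We also use a Lyapunov function with memory, but we cancel the gap $z-u$ exactly in expectation. The cancelling term anticipates the future effect of the held values on $y$. In this respect it resembles the predictor transformation for delay systems \cite{Artstein} and the perturbed iterates of \cite{Mania}.

\begin{theorem}\label{th:main}
Let the active sets be i.i.d.\ with $p_{\min}>0$ and reuse index $\chi$. Let $0<\alpha<2\eta/\gamma$, and set
\[
\sigma:=\min\Big\{\frac\gamma L,\ \frac2\alpha-\frac\gamma\eta\Big\},\qquad
\ell:=\sqrt{\bar L^2+1/\sigma},\qquad
\Lambda:=\ell^2+2\chi\|A\|\ell .
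\]
If $0<\beta<2/\Lambda$, then A-HVC is stable with factor $1-c$, where
\begin{equation}\label{eq:rate}
c:=\delta\min\Big\{\alpha\sigma,\ \frac{\beta\eta^2p_{\min}}8\Big\},\qquad
\delta:=1-\frac{\beta\Lambda}2 .
\end{equation}
On a radial network, $\Lambda\le(1+\chi)(L^2+1/\sigma)$. In particular, A-HVC is stable on a radial network if
\begin{equation}\label{eq:new}
\alpha\le\bar\alpha\qquad\text{and}\qquad\beta<\frac{2}{(1+\chi)(L^2+L/\gamma)} .
\end{equation}
\end{theorem}

\begin{IEEEproof}
The radial statements follow from the general one. Indeed, \eqref{eq:radial} gives $\bar L=L$ and $2\|A\|\le L\le\ell$, while $\alpha\le\bar\alpha$ gives $\sigma=\gamma/L$.

For the general statement, we derive one inequality for the VAR update and two identities for the random updates. We then combine them using suitable weights. For later use we write $\beta_j$ for the dual step-size of bus $j$, and $\beta_{\min}:=\min_j\beta_j$. Here all $\beta_j$ equal $\beta$. For a given $j$, sums over $i$ range over $\cN_j$.

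\emph{Step 1: The VAR update.} Define
\[
R:=I-\alpha\gamma X,\qquad H:=(R^2)^{1/2},\qquad \Sigma:=(I-H)/\alpha,\qquad U:=x^\top Hx/\alpha .
\]
On an eigenvector of $B$ with eigenvalue $b$, the matrix $\Sigma$ has eigenvalue $\min\{\gamma/b,\,2/\alpha-\gamma/b\}$. Hence $\Sigma\succeq\sigma I$ and $0\preceq H\preceq(1-\alpha\sigma)I$, so $0<\alpha\sigma\le1$. Firm nonexpansiveness of $\cP$ gives $\|x^+\|^2\le\langle x^+,Rx+\alpha y\rangle$. Diagonalizing $R$ shows that $2\langle x^+,Rx\rangle\le(x^+)^\top Hx^++x^\top Hx$. Together these give
\begin{equation}\label{eq:U}
\Delta U\le2\langle y,x^+\rangle-2(x^+)^\top\Sigma x^+\le2\langle y,x^+\rangle-2\sigma\|x^+\|^2 .
\end{equation}

\emph{Step 2: Two identities.} Let $\E_S$ denote expectation over the current active set, with the current state fixed. Let $\E_j$ denote the same expectation conditioned on $j\in S$. Note that $x^+$ and $z$ do not depend on $S$. Put $\theta_{ji}:=\Pr(i\notin S\mid j\in S)$, so that
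\begin{equation}\label{eq:balance}
p_j\theta_{ji}=p_i\chi_{ji}.
\end{equation}
Define $m_j:=\sum_i\chi_{ji}B_{ji}u_i$ and $h_j:=\sum_i\theta_{ji}B_{ji}(z_i-u_i)$, as well as
\[
Y:=\sum_j\frac{y_j^2}{\beta_jp_j},\qquad G:=\sum_j\frac{2y_jm_j}{p_j}.
\]
By \eqref{eq:err}, $\E_jt_j=(Bz)_j+x_j^+-h_j$. Since $\langle y,Bz\rangle=\|z\|^2$, we get
\[
\E_S\Delta Y=\sum_j\big(-2y_j\E_jt_j+\beta_j\E_jt_j^2\big)
=-2\|z\|^2-2\langle y,x^+\rangle+2\langle y,h\rangle+\sum_j\beta_j\E_jt_j^2 .
\]
By \eqref{eq:balance}, $\E_S\Delta m_j=\sum_i\chi_{ji}B_{ji}p_i(z_i-u_i)=p_jh_j$. Using $\Delta(y_jm_j)=y_j\Delta m_j+m_j^+\Delta y_j$, we get
\[
\E_S\Delta G=2\langle y,h\rangle-2\sum_j\beta_j\E_j[t_jm_j^+].
\]
Subtraction removes $h$ and gives the first identity,
\begin{equation}\label{eq:id1}
\E_S\Delta(Y-G)=-2\|z\|^2-2\langle y,x^+\rangle+\sum_j\beta_j\E_j\big[t_j(t_j+2m_j^+)\big].
\end{equation}
Next, $\E_j(u_i^+)^2=(1-\theta_{ji})z_i^2+\theta_{ji}u_i^2$ and $\E_S\Delta(u_i^2)=p_i(z_i^2-u_i^2)$. With \eqref{eq:balance}, these give the second identity,
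\begin{equation}\label{eq:id2}
\E_j(u_i^+)^2+\frac{\chi_{ji}}{p_j}\,\E_S\Delta(u_i^2)=z_i^2 .
\end{equation}

\emph{Step 3: The weights.} For a vector $\zeta\ge0$ and a scalar $\xi\ge0$, let
\[
a_j:=\sum_i|B_{ji}|\zeta_i+\xi,\qquad \hat a_j:=\sum_i\chi_{ji}|B_{ji}|\zeta_i .
\]
We claim that there are weights $\pi_{ji}$, positive for $i\in\cN_j$ and zero otherwise, such that
\begin{equation}\label{eq:W}
\sum_j\pi_{ji}\le1\ \ \text{for all }i,\qquad
\beta_ja_j(a_j+2\hat a_j)\le2(1-\delta)\Big(\sum_i\pi_{ji}\zeta_i^2+\sigma\xi^2\Big)\ \ \text{for all }j,\zeta,\xi .
\end{equation}
We use the weights of the classical Schur test. The Perron--Frobenius theorem, applied to each irreducible diagonal block, gives positive vectors $\phi,\psi$ with $|B|\phi\le\bar L\phi$ and $A\psi\le\|A\|\psi$. Set
\[
\pi'_{ji}:=\frac{|B_{ji}|\phi_j}{\bar L\phi_i},\qquad
\pi''_{ji}:=\frac{A_{ji}\psi_j}{\|A\|\psi_i},
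\]
with $\pi'':=0$ if $A=0$. By symmetry of $B$, both arrays sum over $j$ to at most one. Moreover,
\[
\sum_iB_{ji}^2/\pi'_{ji}\le\bar L^2,\qquad \sum_{i:A_{ji}>0}A_{ji}^2/\pi''_{ji}\le\|A\|^2 .
\]
Let $P':=\sum_i\pi'_{ji}\zeta_i^2+\sigma\xi^2$, define $P''$ likewise from $\pi''$, and put $\kappa:=\chi\|A\|$. Since $\chi_{jj}=0$, we have $\hat a_j\le\chi(A\zeta)_j$. The Cauchy--Schwarz inequality then gives $a_j^2\le\ell^2P'$ and $\hat a_j^2\le\kappa^2P''$. Therefore
\[
a_j(a_j+2\hat a_j)\le(\ell^2+\ell\kappa)P'+\ell\kappa P''.
\]
Since $\beta\Lambda=2(1-\delta)$, the convex combination $\pi:=[(\ell^2+\ell\kappa)\pi'+\ell\kappa\pi'']/\Lambda$ satisfies \eqref{eq:W}.

\emph{Step 4: Contraction.} Define
\[
Z:=\sum_j\sum_i\frac{\pi_{ji}\chi_{ji}}{p_j}u_i^2,\qquad
M:=\sum_j\sum_i\pi_{ji}\E_j(u_i^+)^2 .
\]
Summing \eqref{eq:id2} with the weights $\pi_{ji}$ gives $\E_S\Delta Z\le\|z\|^2-M$. Next, apply \eqref{eq:W} for each realization of $S$, with $\zeta_i=|u_i^+|$ and $\xi=|x_j^+|$. As $|t_j|\le a_j$ and $|m_j^+|\le\hat a_j$, the last sum in \eqref{eq:id1} is at most $2(1-\delta)(M+\sigma\|x^+\|^2)$. Combining these bounds with \eqref{eq:U} yields
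\begin{equation}\label{eq:descent}
\E_S\Delta\big(Y-G+(2-\delta)Z+U\big)\le-\delta\big(\|z\|^2+M+2\sigma\|x^+\|^2\big).
\end{equation}
We have $\|z\|^2\ge\beta_{\min}\eta^2p_{\min}Y$. By \eqref{eq:balance}, also $M\ge\sum_j\sum_i\pi_{ji}\theta_{ji}u_i^2\ge p_{\min}Z$. Hence the quadratic form
\begin{equation}\label{eq:V}
V:=Y-G+(2-\delta)Z+U+2\delta\sigma\|x\|^2
\end{equation}
satisfies
\begin{equation}\label{eq:drift}
\E_SV^+\le V-\delta\big(\beta_{\min}\eta^2p_{\min}Y+p_{\min}Z+2\sigma\|x\|^2\big).
\end{equation}

It remains to control the indefinite term $G$. Take $\zeta_i=|B_{ji}|/\pi_{ji}$ for $i\in\cN_j$ and $\xi=0$ in \eqref{eq:W}. Then $a_j=\sum_i\pi_{ji}\zeta_i^2>0$, and division by $a_j$ gives
\begin{equation}\label{eq:test}
\beta_j\sum_i(1+2\chi_{ji})B_{ji}^2/\pi_{ji}\le2(1-\delta).
\end{equation}
This has two consequences. First, $\beta_j\eta^2\le\beta_j\sum_iB_{ji}^2\le2$, because $\pi_{ji}\le1$. Second, Cauchy--Schwarz gives $\beta_jm_j^2\le(1-\delta)\sum_i\pi_{ji}\chi_{ji}u_i^2$. Thus
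\[
|G|\le\tfrac12Y+2\sum_j\beta_jm_j^2/p_j\le\tfrac12Y+2(1-\delta)Z .
\]
Together with the bounds on $H$ from Step~1, this shows that
\begin{equation}\label{eq:sandwich}
\tfrac12Y+2\delta\sigma\|x\|^2\le V\le2Y+4Z+\tfrac2\alpha\|x\|^2 .
\end{equation}
Compare \eqref{eq:drift} with the upper bound term by term, using $\beta_{\min}\eta^2\le2$ for the term in $Z$. We obtain
\begin{equation}\label{eq:contract}
\E_SV^+\le(1-c)V .
\end{equation}
By the lower bound in \eqref{eq:sandwich}, $\E\|x^k\|^2$ and $\E\|y^k\|^2$ are at most a constant times $(1-c)^k\|s^0-s^\star\|^2$. Finally,
\[
\E(u_i^{k+1})^2=(1-p_i)\E(u_i^k)^2+p_i\E(z_i^k)^2
\]
and $c\le p_i/4$, so $\E\|u^k\|^2$ obeys a bound of the same form. This proves \eqref{eq:stable}.
\end{IEEEproof}

Suppose that the feeder is radial and that $(\alpha,\beta)$ satisfies the synchronous rule \eqref{eq:old}. By Theorem~\ref{th:main}, the pair $(\alpha,\beta/2)$ is stable for every activation law with equal marginals. The operator needs to know neither the communication rate nor the correlations. For example, \cite{LSZ} reports the synchronous bound $\beta<0.0073$ for its 21-bus feeder with $\gamma=0.5$. There, $\alpha\le\bar\alpha$ and $\beta\le0.0036$ are stable at every common activation probability.

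The communication rate does affect the speed, and it must. Bus $j$ is still at its initial multiplier after $k$ iterations with probability at least $(1-p_j)^k$. Hence no factor below $1-p_{\min}$ is possible, and \eqref{eq:rate} has the right order in $p_{\min}$.

\begin{remark}[Bus-dependent step-sizes]
Steps~1, 2, and~4 allow unequal $\beta_j$, provided that \eqref{eq:W} holds for some $\delta\in(0,1)$. Let $d_i:=\sum_j|B_{ji}|$ and $\chi_j:=\max_{i\in\cN_j}\chi_{ji}$, and take $\pi_{ji}=|B_{ji}|/d_i$. By Cauchy--Schwarz and $\hat a_j\le\chi_ja_j$, condition \eqref{eq:W} holds whenever
\[
\beta_j(1+2\chi_j)\Big(\sum_{i\in\cN_j}|B_{ji}|d_i+\frac1\sigma\Big)<2\qquad\text{for all }j .
\]
Apart from $\sigma$, this rule uses only neighborhood data. A rarely active bus therefore forces small dual step-sizes only on its neighbors.
\end{remark}

\begin{remark}[Generalizations]\label{rk:gen}
The first assertion of Theorem~\ref{th:main} holds for any symmetric nonsingular $B$, with $\eta$ its smallest singular value and $A$ the off-diagonal part of $|B|$, and for a general differentiable convex VAR cost $g$. It suffices that $q\mapsto q-\alpha\nabla g(q)$ be Lipschitz with constant $1-\alpha\sigma<1$, which now defines $\sigma$. Indeed, \eqref{eq:U} then holds with $H=(1-\alpha\sigma)I$, and Steps~2--4 are unchanged.

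In this wider class, the coefficient $2$ in $\Lambda$ is optimal for every $\chi>0$. Take $B=\left[\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right]$, let $\cQ$ be a single point, and let $g=\frac\sigma2\|q\|^2$ and $\alpha=1/\sigma$. Keep bus~1 always active, and activate bus~2 with probability $1/(1+\chi)$. Between activations of bus~2 that are $T$ iterations apart, $y_1$ is multiplied by $1-\beta T$. Here $\E T=1+\chi$ and $\E T^2=(1+\chi)(1+2\chi)$. If $\beta\ge2/(1+2\chi)$, then $\E(1-\beta T)^2\ge1$, so $\sum_k\E(y_1^k)^2=\infty$ for $y_1^0\ne0$, and stability fails. On the other hand, $\Lambda\to1+2\chi$ as $\sigma\to\infty$.
\end{remark}

\subsection{Online Feedback Performance}
In online operation, iteration $k$ faces an operating condition $w^k$ and limits $\cQ^k$. The feedback design of \cite{LSZ} computes $w_j^k$ from measured voltages, and this is exact under the linearized model. Accordingly, let (S1)--(S3) use $(w^k,\cQ^k)$, and let $s_\star^k=(v_\star^k,q_\star^k,\lambda_\star^k)$ be the corresponding saddle point. We regard $V$ in \eqref{eq:V} as a quadratic form in $s-s^\star$. Its coefficients depend on neither $w$ nor $\cQ$.

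\begin{corollary}
Assume the conditions of Theorem~\ref{th:main}. Let the sequence $(w^k,\cQ^k)$ be independent of the activations, with $\E\|s_\star^0\|^2<\infty$ and $\E V(s_\star^{k+1}-s_\star^k)\le\nu^2$ for all $k$. Then
\[
\limsup_{k\to\infty}\E\|q^k-q_\star^k\|^2\le\frac{2\nu^2}{\delta\sigma c^2}.
\]
\end{corollary}
\begin{IEEEproof}
By \eqref{eq:sandwich}, $(\E V(\cdot))^{1/2}$ is a seminorm on random vectors. Let $\varepsilon_k$ be its value at $s^k-s_\star^k$. Inequality \eqref{eq:contract} was derived without using $q\in\cQ$, so it applies at every iteration. With the triangle inequality, it gives $\varepsilon_{k+1}\le\sqrt{1-c}\,\varepsilon_k+\nu$. Hence $\limsup_k\varepsilon_k\le2\nu/c$, and the claim follows from $V\ge2\delta\sigma\|x\|^2$.
\end{IEEEproof}

\subsection{Network-Wide Outages}
Under network-wide outages no outdated voltage estimate is ever used, although the VAR outputs keep moving during each outage. In this case the analysis is exact on every network, radial or meshed. For $0<\alpha<2\eta/\gamma$, define
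\[
\Lambda_0:=\|B^2+\Sigma^{-1}\|
=\max_{b}\Big[b^2+\max\Big\{\frac b\gamma,\ \frac{\alpha b}{2b-\alpha\gamma}\Big\}\Big],
\]
where $b$ ranges over the eigenvalues of $B$. If $\alpha\le\bar\alpha$, then $\Sigma\succeq(\gamma/L)I$, and so $\Lambda_0=L^2+L/\gamma$.

Our necessity arguments use the following \emph{linearization principle}. Suppose that, near $s^\star$, the error update is linear for each value of $S$. For fixed $k$, a sufficiently small initial error follows this linear recursion up to time $k$, whatever the activations. By scaling, \eqref{eq:stable} for A-HVC implies the same bound for the linear recursion, in every feasible initial direction.

\begin{theorem}\label{th:exact}
The following hold on any network.
\begin{enumerate}[label=(\alph*)]
\item Let $\chi=0$. If $\alpha<2\eta/\gamma$ and $\beta<2/\Lambda_0$, then A-HVC is stable with factor $1-c$, where $c$ is given by \eqref{eq:rate} with $\Lambda_0$ in place of $\Lambda$.
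\item Let $q^\star$ lie in the interior of $\cQ$. If A-HVC is stable under network-wide outages for every $p\in(0,1]$, then $\alpha<2\eta/\gamma$ and $\beta\le2/\Lambda_0$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
(a) Here $G=Z=0$. Almost surely, every neighbor of an active bus is active, so $t_j=(Bz+x^+)_j$ when $j\in S$. The block matrix $[B\ \ \Sigma^{-1/2}]$ has squared norm $\Lambda_0$. Hence
\[
\|Bz+x^+\|^2\le\Lambda_0\big(\|z\|^2+(x^+)^\top\Sigma x^+\big).
\]
Adding \eqref{eq:id1} and the first inequality of \eqref{eq:U} now gives $\E_S\Delta(Y+U)\le-2\delta(\|z\|^2+\sigma\|x^+\|^2)$. Thus \eqref{eq:drift} and \eqref{eq:sandwich} hold with $G=Z=0$. Also $\beta\eta^2\le\beta\Lambda_0<2$, so the proof ends as for Theorem~\ref{th:main}.

(b) The projection is inactive near $s^\star$. Fix an eigenvalue $b$ of $B$ and put $r:=1-\alpha\gamma/b$. Along the corresponding eigenvector, the linear recursion is the scalar system
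\[
x^+=rx+\alpha y,\qquad y^+=y-\beta\,1_{\{S=\cN\}}(b^2y+x^+).
\]
For $p=1$, its matrix has determinant $r(1-\beta b^2)$, and its characteristic polynomial takes the value $(1+r)(2-\beta b^2)-\alpha\beta$ at $-1$. Stability therefore requires
\[
|r(1-\beta b^2)|<1,\qquad(1+r)(2-\beta b^2)>\alpha\beta .
\]
The two factors in the second inequality cannot both be negative, since the first would then fail. Hence $r>-1$, that is, $\alpha<2b/\gamma$. The second inequality becomes
\begin{equation}\label{eq:nec1}
\beta\Big(b^2+\frac{\alpha b}{2b-\alpha\gamma}\Big)<2 .
\end{equation}

For $p<1$, observe the system just after each active iteration. The waiting times $T\ge1$ are i.i.d.\ geometric. The mean of the $n$th observation is therefore $\Phi_p^n(x^0,y^0)^\top$, where
\[
\Phi_p:=\begin{bmatrix}1&0\\-\beta&1-\beta b^2\end{bmatrix}
\begin{bmatrix}\bar r&(1-\bar r)b/\gamma\\0&1\end{bmatrix},\qquad
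\bar r:=\E r^T=\frac{pr}{1-(1-p)r}.
\]
Stability gives $\sum_n\|\Phi_p^n(x^0,y^0)^\top\|\le\sum_k\E\|(x^k,y^k)\|<\infty$. So $\Phi_p$ has spectral radius below one. As $p\to0$, we have $\bar r\to0$, and the limit of $\Phi_p$ has the eigenvalue $1-\beta(b^2+b/\gamma)$. Thus $\beta(b^2+b/\gamma)\le2$. This and \eqref{eq:nec1} hold for every $b$, which proves (b).
\end{IEEEproof}

With $S_k\equiv\cN$, part (a) contains \cite[Theorem~1]{LSZ}, enlarges both bounds in \eqref{eq:old}, and adds a linear rate. The enlargement is small when $\eta\ll L$. Part (b) shows that nothing more is available if the outage rate is unknown. Larger dual step-sizes may be stable at one fixed $p$.

\section{Test Feeders}\label{sec:test}
We now examine two networks with $N=4$ whose behavior can be computed by hand. They show that the loss for $\chi>0$ is a property of A-HVC itself.

\begin{theorem}\label{th:lower}
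In each of the following cases, there is an operating condition $w$ for which A-HVC is not stable in the sense of \eqref{eq:stable}, whatever the values of $\alpha,\gamma>0$.
\begin{enumerate}[label=(\alph*)]
\item For any given $\chi>0$: a suitable radial network, independent activations with reuse index $\chi$, and a suitable $\beta<2/[(1+\chi/8)L^2]$.
\item A suitable meshed network, independent activations with common probability $0.99$, and a suitable $\beta<2/L^2$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
We first reduce both cases to a second-moment calculation. Choose $q^\star=\overline q$, $\lambda^\star=\one$, $v^\star=\mu-B\one$, and $w=Bv^\star-\overline q$. The argument of the projection in \eqref{eq:kkt} is then $\overline q+\alpha(\gamma B\one+\one)>\overline q$. So \eqref{eq:kkt} holds, and $x^+=0$ near $s^\star$. The linear recursion is
\begin{equation}\label{eq:lin}
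u^+=u+I_S(z-u),\qquad z^+=z-\beta BI_SBu^+ .
\end{equation}
Let $\Psi$ be its random matrix. As is standard for jump linear systems \cite{CFM}, consider the spectral radius $\varrho(B,\beta)$ of $\E[\Psi\otimes\Psi]$, the matrix that propagates second moments. By the linearization principle, stability implies $\varrho<1$.

The function $\varrho$ is continuous, and it is also defined for singular $B$. It thus suffices to prove $\varrho(B_0,\beta_0)>1$, where $B_0$ is the Laplacian of a connected graph on $\cN$ and $\beta_0$ is the stated bound evaluated at $B_0$. Indeed, we may then decrease $\beta$ slightly and connect bus~1 to bus~0 by a line of small weight $\epsilon$. This gives $B=B_0+\epsilon e_1e_1^\top$, where $e_j$ is the $j$th unit vector.

Condition on $S_0=\cN$, an event of positive probability, and split time into cycles that start at the iterations with $S_k=\cN$. Such an iteration overwrites $u$. Each cycle therefore maps $z$ to $Fz$ for a random matrix $F$. With $T$ the cycle length, the pairs $(F,T)$ are i.i.d. Suppose that, on a nonzero subspace invariant under every $F$,
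\begin{equation}\label{eq:grow}
\E\big[\|Fz\|^21_{\{T\le T_0\}}\big]\ge\omega\|z\|^2\qquad\text{for some fixed }\omega>1,\ T_0<\infty .
\end{equation}
With $\vartheta:=\omega^{-1/T_0}<1$, we get $\E[\vartheta^T\|Fz\|^2]\ge\|z\|^2$. Iterating over cycles gives $\sum_k\vartheta^k\E\|z^k\|^2=\infty$ for nonzero $z^0$ in the subspace. This forces $\varrho>1$, since second moments grow at most polynomially when $\varrho\le1$. It remains to verify \eqref{eq:grow}.

(a) Let $B_0$ be the Laplacian of the star with hub $1$, three leaves, and unit weights. Then $L=4$ and $\beta_0=1/(8+\chi)$. Keep the leaves always active, and activate the hub with probability $p=1/(1+\chi)$. The reuse index is $\chi$. The vector $f:=(-3,1,1,1)^\top$ satisfies $B_0f=4f$ and $B_0(0,1,1,1)^\top=f$.

Start a cycle at $z=f$. Its first iteration sets $u_1=-3$ and $z=(1-16\beta_0)f$. In any later iteration of the cycle, if $z=\tau f$, then $u^+=(-3,\tau,\tau,\tau)^\top$ and $I_SB_0u^+=(\tau+3)(0,1,1,1)^\top$. Hence $z^+=[\tau-\beta_0(\tau+3)]f$. It follows that $Ff=\varphi f$, where
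\[
\varphi=-3+(4-16\beta_0)(1-\beta_0)^{T-1}.
\]
Since $T$ is geometric with parameter $p$,
\[
\E(1-\beta_0)^{T-1}=\frac1{1+\chi\beta_0}=\frac1{2-8\beta_0}.
\]
Thus $\E\varphi=-1$. As $\varphi$ is not constant, $\E\varphi^2>1$. So \eqref{eq:grow} holds on the span of $f$ for large $T_0$.

(b) Let $B_0=I-\frac14\one\one^\top$, the Laplacian of the complete graph with weights $1/4$. Then $L=1$, $\beta_0=2$, and the subspace $\one^\perp$ is invariant. Start a cycle at $z\perp\one$. After its first iteration, the held vector is $z$ and the current vector is $-z$.

Suppose that only bus $j$ is inactive in the second iteration. Then $u^+=-z+2z_je_j$. Using $(B_0)_{jj}=3/4$, we find
\[
I_SB_0u^+=-z+2z_jB_0e_j-\tfrac12z_je_j .
\]
Since $B_0^2=B_0$, the next vector is $z-3z_jB_0e_j$. Its squared norm is $\|z\|^2+\frac34z_j^2$.

A cycle has length one with probability $p^4$. For each $j$, it has length two and the form just described with probability $(1-p)p^7$. Therefore
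\[
\E\big[\|Fz\|^21_{\{T\le2\}}\big]\ge\Big(p^4+\tfrac{19}4(1-p)p^7\Big)\|z\|^2 .
\]
At $p=0.99$, the coefficient exceeds $1.004$, which proves \eqref{eq:grow}.
\end{IEEEproof}

The examples hold for every $\gamma$, and the terms in $1/\gamma$ in \eqref{eq:old} and \eqref{eq:new} vanish as $\gamma\to\infty$. Part (a) therefore shows that \eqref{eq:new} becomes false, for each $\chi>0$, if $1+\chi$ is replaced by $1+\chi/8$. In particular, the synchronous rule \eqref{eq:old} can fail on a radial feeder when a single bus misses an arbitrarily small fraction of the iterations. By part (b), on a meshed network it can fail even under the Bernoulli model with equal probabilities.

\section{Conclusions}\label{sec:con}
Under the linearized model and i.i.d.\ active sets, A-HVC converges linearly with step-sizes that depend on the activation law only through the reuse index. On radial feeders, the worst-case reduction of the dual step-size is by a factor between $1+\chi/8$ and $1+\chi$. For network-wide outages of unknown rate and an unsaturated optimizer, the stable region is determined up to its boundary.

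The best coefficient of $\chi$ on radial feeders remains open. We also do not know whether any reduction is needed there when the activations are independent and equally likely. Temporally correlated outages, transmission delays, and the nonlinear ac model are not covered by this analysis.

\end{document}
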